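# Accumulation Points and Frequency Bounds of an Inner Approximation Method for Reverse Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inner approximation method of Yamada, Tanino and Inuiguchi minimizes a convex function over a convex set from which the interior of a convex body $X$ is removed. Its accumulation points are known to be optimal. We ask which optimal solutions it approaches, and how often. Suppose that the reverse convex constraint raises the optimal value and that the first polytope lies in the interior of $X$. Then every primal solution is approached if $X$ is strictly convex, and every dual solution if $X$ is smooth. If the caps of $X$ satisfy an engulfing inequality, an explicit measure gives the number of visits to each isolated part of the solution set, up to constant factors. The inequality holds for compact sublevel sets of convex polynomials and for positively curved $C^2$ bodies. It is necessary and sufficient for the one-iteration estimate behind the count.

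**Keywords:** Global Optimization, Reverse Convex Programming, Inner Approximation, Accumulation Point, Engulfing Property, Exact Penalty Parameter

## 1 Introduction

This paper concerns the minimization of a convex function $f$ over $Y\setminus\operatorname{int}X$, where $Y$ is closed and convex and $X$ is compact and convex. Yamada, Tanino and Inuiguchi [13] solve it by growing polytopes inside $X$. Under quasi-convex duality (Konno, Thach and Tuy [10]), each iteration cuts a piece off a polytope containing the dual feasible set. They proved that accumulation points of the iterates are optimal. In [14] they showed that a penalized version changes its penalty parameter only finitely often. That proof bounds the multipliers over all dual solutions, and then reduces to iterates converging to one of them. It does not say which solutions are approached, or how the iterations are shared among them.

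We show that all solutions are approached when $X$ is smooth and strictly convex, under the assumptions of Section 2. In that case the iterates converge only if the solution is unique. To count visits, we put the measure

$$m(dv)=\frac{\operatorname{vol}\{x\in X:\langle v,x\rangle\ge1\}}{\left(\max_{x\in X}\langle v,x\rangle-1\right)^{n+1}}\,dv \tag{1}$$

on the complement of the dual feasible set. Each sufficiently late iteration cuts off at least a fixed amount of $m$. Under an engulfing inequality for the caps of $X$, it also cuts off at most a fixed amount. The iterates are then distributed, up to constant factors, like $m$ on the current superlevel set of the dual objective. No smoothness of $f$ or $Y$ is needed. The factors cannot be dropped, and we do not claim that limiting frequencies always exist.

The closest results known to us concern other methods. In Lipschitz optimization, suitable methods accumulate at all global minimizers (Strongin and Sergeyev [12]), and evaluation counts are described by integrals (Hansen, Jaumard and Lu [8]; Bachoc, Cesari and Gerchinovitz [3]). Ruppert [11] counts the points of Delaunay refinement in a similar way. Kamenev [9] treats adaptive approximation of a whole body to uniform accuracy, and Arya and Mount [2] construct polytopes between two nested bodies. Our upper bound is a packing argument of this kind, and uses the polar volume relation for caps exploited in [1]. The lower bound needs a different idea: if the optimal sublevel set is a polytope, finitely many points certify optimality, although the method runs forever. The engulfing property is borrowed from analysis ([5], [7]); see also Benoist [4].

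Section 2 describes the problem and the algorithm. Section 3 determines the accumulation points. Section 4 estimates the measure of one cut. Section 5 derives the frequency bounds, and Section 6 makes them explicit under the constraint qualification behind the exact penalty parameter.

We write $|A|$ for the volume of $A\subset R^n$, and $h_A$, $\gamma_A$, $A^\circ$ for its support function, gauge and polar. A body is *smooth* if it has one supporting hyperplane at each boundary point. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $X$ and its defining function $p$. Terms $O(1)$ are bounded in the iteration number. The symbol $\asymp$ means equality up to positive constant factors. Constants hidden in $O(1)$ and $\asymp$ may depend on all the data.

## 2 The Problem and the Inner Approximation Method

### 2.1 The Primal and Dual Problems

Let $n\ge2$. We study

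$$(MP)\qquad \text{minimize } f(x)\quad\text{subject to } x\in Y\setminus\operatorname{int}X,$$

with optimal value $f^*$, under the following assumptions.

- **(A1)** $f:R^n\to R$ is convex with compact sublevel sets, $Y$ is closed and convex, and $Y\setminus\operatorname{int}X\ne\emptyset$.
- **(A2)** $X=\{p\le0\}$ is compact, where $p:R^n\to R$ is convex and $p(0)<0$.
- **(A3)** The origin lies in $Y$ and minimizes $f$ over $Y$, and $f(0)<f^*$.

Let $\varphi(v)\in R\cup\{+\infty\}$ be the value of

$$(SP(v))\qquad \text{minimize } f(x)\quad\text{subject to } x\in Y,\ \langle v,x\rangle\ge1 .$$

The dual problem $(DP)$ maximizes $-\varphi$ over $X^\circ$.

Put $K(\alpha)=\{x\in Y:f(x)\le\alpha\}$ and $K=K(f^*)$. If $x\in K$ and $0\le\lambda<1$, then $f(\lambda x)<f^*$, so $\lambda x\in\operatorname{int}X$. Hence $K\subset X$, and the solution sets of $(MP)$ and $(DP)$ are

$$\Omega_M=K\cap\operatorname{bd}X,\qquad \Omega_D=\{u\in X^\circ:h_K(u)=1\}.$$

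Each element of either set has a partner in the other with $\langle u,x\rangle=1$.

Let $\Sigma=\operatorname{bd}X^\circ$. For $u\in\Sigma$ and compact $A\subset X$, define

$$b(u,x)=1-\langle u,x\rangle,\qquad d_A(u)=\min_{x\in A}b(u,x),\qquad C(u,t)=\{x\in X:b(u,x)\le t\}.$$

Note that $b(u,x)\ge1-\gamma_X(x)$. Each $v\notin X^\circ$ is uniquely of the form $v(u,t)=u/(1-t)$ with $u\in\Sigma$ and $0<t<1$. The halfspace $\{\langle v(u,t),\cdot\rangle\ge1\}$ cuts the cap $C(u,t)$ from $X$.

### 2.2 The Algorithm

**Algorithm IA** [13]

*Initialization.* Choose a polytope $S_1\subset\operatorname{int}X$ with $0\in\operatorname{int}S_1$. Set $k=1$.

*Step 1.* Choose a vertex $v^k$ of $S_k^\circ$ minimizing $\varphi$, and a solution $x(k)$ of $(SP(v^k))$. Stop if $p(x(k))\ge0$.

*Step 2.* For $v=v^k$, choose a minimizer $z^k$ over $R^n$ of

$$\max\{p(x),\,1-\langle v,x\rangle\}. \tag{2}$$

Set $S_{k+1}=\operatorname{co}(S_k\cup\{z^k\})$, increase $k$ and return to Step 1.

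Ties are resolved arbitrarily. The original method also allows $S_1$ to touch $\operatorname{bd}X$, which we exclude. We put

$$\alpha_k=f(x(k))=\min\{f(x):x\in Y\setminus\operatorname{int}S_k\},\qquad \varepsilon_k=f^*-\alpha_k .$$

By convexity and Lipschitz continuity of $p$, with $\kappa_0=-p(0)$ and some $\kappa_1$,

$$\kappa_0(1-\gamma_X(x))\le-p(x)\le\kappa_1(1-\gamma_X(x))\qquad(x\in X). \tag{3}$$

**Lemma 2.1** *For $v=v(u,t)$, the minimum of (2) is at most $-ct$. There is $\kappa\in(0,1/4]$, depending only on $X$ and $p$, such that for $t\le1/2$ every minimizer $z$ satisfies*

$$1-\gamma_X(z)\ge\kappa t,\qquad b(u,z)\le(1-\kappa)t .$$

*Proof.* Take $y\in C(u,0)$. Evaluating (2) at $(1-t/2)y$ shows that its minimum $\omega$ is at most $-\min\{\kappa_0,1\}t/2$. By (3), $1-\gamma_X(z)\ge|\omega|/\kappa_1$. From $\langle v,z\rangle\ge1+|\omega|$ we get $b(u,z)\le t-(1-t)|\omega|$. □

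The optimality of accumulation points in the next lemma is due to [13].

**Lemma 2.2** *The algorithm never stops, $S_k\subset\operatorname{int}X$, and $v^k=v(u^k,t_k)$ with $t_k\to0$. Accumulation points of $\{x(k)\}$ and $\{v^k\}$ lie in $\Omega_M$ and $\Omega_D$. The numbers $\varepsilon_k$ are positive and nonincreasing, and tend to $0$. For large $k$, $K(\alpha_k)\subset S_k$.*

*Proof.* Suppose $S_k\subset\operatorname{int}X$. Then $v^k\notin X^\circ$, so $z^k\in\operatorname{int}X$ by Lemma 2.1. For $x^*\in\Omega_M$ and $\lambda<1$ near $1$, we have $\lambda x^*\in Y\setminus S_k$. Thus $\alpha_k<f^*$, and the stopping test fails.

For $j<k$ we have $\langle v^j-v^k,z^j\rangle\ge ct_j$. Since $\{v^k\}\subset S_1^\circ$ is bounded, $t_j\to0$. An accumulation point $(\bar x,\bar v)$ therefore satisfies $\bar x\in K$, $\bar v\in X^\circ$ and $\langle\bar v,\bar x\rangle\ge1$. So both points are optimal, and $\alpha_k\uparrow f^*$.

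Finally, if $\alpha_k>f(0)$, $x\in K(\alpha_k)$ and $0\le\lambda<1$, then $f(\lambda x)<\alpha_k$, so $\lambda x\in S_k$. □

**Remark 2.1** Algorithm IA-P of [13] replaces $(SP(v))$ by a penalized problem whose value is at most $\varphi(v)$, and it adds only interior points of $X$. Theorem 5.2 of [14] states, for the $\ell_1$ penalty and under the assumptions of that paper, that $x(k)$ solves $(SP(v^k))$ for all large $k$. From then on $v^k$ minimizes $\varphi$, so the run is a run of Algorithm IA. Under those additional assumptions, our asymptotic theorems also hold for Algorithm IA-P.

## 3 The Set of Accumulation Points

**Theorem 3.1** *If $X$ is strictly convex, the set of accumulation points of $\{x(k)\}$ is $\Omega_M$. If $X$ is smooth, the set of accumulation points of $\{v^k\}$ is $\Omega_D$.*

*Proof.* Let $x^*\in\Omega_M$ and $u^*\in\Omega_D$ be partners. For each $\lambda\in[0,1)$, eventually $\lambda x^*\in S_k$. Hence the positive numbers $d_{S_k}(u^*)$ tend to $0$, and $b(u^*,z^k)\to0$ along a subsequence. Refine it so that $(z^k,v^k,x(k))\to(\bar z,\bar v,\bar x)$. Since $\bar v\in X^\circ$ and $\bar z,\bar x\in X$,

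$$\langle u^*,x^*\rangle=\langle u^*,\bar z\rangle=\langle\bar v,\bar z\rangle=\langle\bar v,\bar x\rangle=1 .$$

Strict convexity gives $x^*=\bar z=\bar x$. Smoothness at $\bar z$ gives $u^*=\bar v$. Lemma 2.2 gives the reverse inclusions. □

**Example 3.1** Both conclusions can fail for a square. Let $Y=R^2$, $f(x)=\|x\|^2$ and $p(x)=\max\{|x_1|-1,\,5(|x_2|-1)\}$. Then $\Omega_M=\Omega_D=\{\pm e_1,\pm e_2\}$. Put $R_\delta=\{p\le-\delta\}$ and $S_1=R_{1/2}$. Problem (2) always has a solution at a corner of some $R_\delta$ with $0<\delta<1/2$, and we choose such a solution.

At iteration $k$, take in each quadrant the smallest $\delta$ used so far. Let $\delta$ be the largest of these four numbers, say the one in the first quadrant. Then $R_\delta\subset S_k$. Checking the generating points shows that $x_1+\delta x_2/2\le1-0.45\delta$ on $S_k$. Hence $\|x(k)\|\le1-0.45\delta<1-\delta/5$. As $x(k)\notin\operatorname{int}R_\delta$, we get $|x_1(k)|\ge1/2$. So $\{x(k)\}$ does not accumulate at $\pm e_2$. Neither does $\{v^k\}$, because $\langle v^k,x(k)\rangle\ge1$.

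## 4 The Measure Removed in One Iteration

### 4.1 Caps and Boxes

Write Lebesgue measure as $r^{n-1}dr\,\sigma(du)$ for $v=ru$, $u\in\Sigma$. The measure $\sigma$ is comparable to surface area on $\Sigma$. With $r=1/(1-t)$, formula (1) becomes

$$m=|C(u,t)|\,t^{-n-1}\,dt\,\sigma(du). \tag{4}$$

In particular, $m\{t\ge\tau\}<\infty$ for $\tau>0$. A homothety centered in $C(u,0)$ shows that

$$|C(u,Lt)|\le L^n|C(u,t)|\qquad(L\ge1). \tag{5}$$

For $0<t\le1/2$, define a norm and a box by

$$\|w\|_{u,t}=\max_{x\in C(u,t)}|\langle w,x\rangle|,\qquad B_\eta(u,t)=\{v':\|v'-v(u,t)\|_{u,t}\le\eta t\}.$$

**Lemma 4.1** *The unit ball of $\|\cdot\|_{u,t}$ has volume between $ct/|C(u,t)|$ and $Ct/|C(u,t)|$.*

*Proof.* Let $\Gamma$ be the cone with apex $0$ over the base of the cap. The cap contains a cone over the same base of volume $t|\Gamma|/(1-t)$, and lies in $(1-t)^{-1}\Gamma\setminus\operatorname{int}\Gamma$. Thus $|C(u,t)|$ is comparable to $t|\Gamma|$.

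The unit ball is the polar of $T=\operatorname{co}(C(u,t)\cup-C(u,t))$, and $\Gamma\subset T\subset2(\Gamma-\Gamma)$. By the Rogers–Shephard inequality, $|T|$ is comparable to $|\Gamma|$. By John's theorem, $|T||T^\circ|$ is comparable to $1$. All these constants depend only on $n$. □

**Lemma 4.2** *Let $0<\eta\le1/4$. Each $v'\in B_\eta(u,t)$ equals $v(u',t')$ with $t/2\le t'\le3t$, and*

$$\langle v',\cdot\rangle>1\ \text{ on } C(u,(1-\eta)t),\qquad \langle v',\cdot\rangle<1\ \text{ on } X\setminus C(u,(1+2\eta)t).$$

*Moreover, $m(B_\eta(u,t))\ge c\eta^n$.*

*Proof.* The first inequality holds because $\langle v(u,t),\cdot\rangle>1+\eta t$ on $C(u,(1-\eta)t)$.

Take $y\in C(u,0)$, so that $\langle v',y\rangle\ge1+(1-\eta)t$. If $x\in X$ and $s=b(u,x)>t$, then $y+(t/s)(x-y)$ lies on the base of the cap, where $\langle v',\cdot\rangle\le1+\eta t$. Hence

$$\langle v',x\rangle-1\le(1-\eta)t-(1-2\eta)s .$$

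This proves the second inequality. It also shows that $3t/4\le h_X(v')-1\le3t$, which gives the range of $t'$.

By (5), the density in (1) is at least $c|C(u,t)|t^{-n-1}$ on the box. By Lemma 4.1, the box has volume at least $c\eta^nt^{n+1}/|C(u,t)|$. □

### 4.2 The Engulfing Condition

We consider the following condition on $X$.

**(E)** There is $Q\ge1$ such that, for all $u,u'\in\Sigma$ and $x,x'\in\operatorname{bd}X$,

$$b(u,x)\le Q\,[\,b(u,x')+b(u',x')+b(u',x)\,]. \tag{6}$$

Condition (E) is symmetric in $X$ and $X^\circ$. For $y\in\operatorname{bd}X$ and $\lambda\in[0,1]$, the number $b(u,\lambda y)$ is uniformly comparable to $1-\lambda+b(u,y)$. After enlarging $Q$, we may therefore use (6) for all $x,x'\in X$. In particular,

$$C(u,s)\cap C(u',s)\ne\emptyset\quad\Longrightarrow\quad C(u',s)\subset C(u,3Qs). \tag{7}$$

**Lemma 4.3** *Condition (E) holds if $X$ is a sublevel set of a convex polynomial, an $\ell_r$ ball with $1<r<\infty$, or a body with $C^2$ boundary of positive Gauss curvature.*

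*Proof.* Write $X=\{P\le0\}$, where $P$ is the polynomial, the defining sum of $r$th powers minus a constant, or $\gamma_X^2-1$. Let $G_y(h)=P(y+h)-P(y)-\langle\nabla P(y),h\rangle$. In each case there is $L$ with $G_y(-2h)\le LG_y(h)$ for all $y,h$:

- In the first case, $s\mapsto G_y(sh)$ is a nonnegative polynomial of bounded degree whose maximum on $[0,1]$ is at $s=1$. Equivalence of norms applies.
- In the second, with the center moved to $0$, $G_y(h)\asymp\sum_i h_i^2(|y_i|+|h_i|)^{r-2}$.
- In the third, $G_y(h)\asymp\|h\|^2$.

Put $D(x,y)=G_y(x-y)$. For $y_i=y+h_i$, convexity gives

$$D(y_1,y_2)\le G_y(h_1)+G_y(2h_2-h_1)\le G_y(h_1)+\tfrac12G_y(4h_2)+\tfrac12G_y(-2h_1).$$

Thus $D(y_1,y_2)\le L'[D(y_1,y)+D(y_2,y)]$. Taking $y=y_1$ shows that $D$ is symmetric up to a constant. It therefore satisfies the triangle inequality up to a constant.

Each $u\in\Sigma$ equals $\nabla P(y)/\langle\nabla P(y),y\rangle$ for some $y\in\operatorname{bd}X$, and then $b(u,x)\asymp D(x,y)$ uniformly for $x\in\operatorname{bd}X$. This yields (6). □

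**Lemma 4.4** *Assume (E). Put $\theta=1+1/Q$ and $\Delta(t)=C(u,t)-C(u,t)$. If $4^it\le1/2$, then $\Delta(t)\subset2\theta^{-i}\Delta(4^it)$. Moreover, $X$ is strictly convex and smooth.*

*Proof.* Let $x,y\in C(u,t)$ and $x'=x+(x-y)/Q$. For every $u'\in\Sigma$, (6) gives

$$b(u',x')\ge b(u',x)-b(u',y)/Q\ge-2t .$$

So $x'/(1+2t)\in X$. Also $\langle u,x'\rangle\ge1-2t$. Hence $x'/(1+2t)$ and $y/(1+2t)$ lie in $C(u,4t)$. Since $x'-y=\theta(x-y)$, we obtain $\Delta(t)\subset(1+2t)\theta^{-1}\Delta(4t)$. Iterate, using $\prod_{l<i}(1+2\cdot4^lt)\le e^{1/3}<2$.

Taking $t=4^{-i}/2$ and $i\to\infty$ shows that $C(u,0)$ is a point. Thus $X$ is strictly convex. So is $X^\circ$, which means that $X$ is smooth. □

### 4.3 The Measure of a Cut

Call $(S,v,z)$ a *step* if $S\subset\operatorname{int}X$ is a polytope with $0\in\operatorname{int}S$, the point $v=v(u,t)$ is a vertex of $S^\circ$ with $t\le1/2$, and $z$ minimizes (2). Every step occurs as a first iteration, with $f=\gamma_S$ and $Y=R^n$. The piece it cuts from $S^\circ$ is

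$$P=\{v'\in S^\circ:\langle v',z\rangle>1\}=\{v(u',t'):b(u',z)<t'\le d_S(u')\}.$$

**Theorem 4.1**

(i) *For every $X$ and every step, $P$ contains $B_{\kappa/4}(u,(1-\kappa/2)t)$. Hence $m(P)\ge c$.*

(ii) *The supremum of $m(P)$ over all steps is finite if and only if $X$ satisfies (E).*

*Proof.* (i) We have $b(u,\cdot)\ge t>(1+\kappa/2)(1-\kappa/2)t$ on $S$. By Lemma 2.1, $b(u,z)\le(1-\kappa/4)(1-\kappa/2)t$. Now apply Lemma 4.2.

(ii) *Sufficiency.* Choose $x\in S$ with $b(u,x)=t$. Then $x,z\in C(u,t)$, and $b(u',z)<t'\le b(u',x)$ on $P$. For $s_i=4^it\le1/2$, put

$$E_0=\{u'\in\Sigma:b(u',z)\le t\},\qquad E_i=\{u'\in\Sigma:s_{i-1}<b(u',z)\le s_i\}\quad(i\ge1).$$

The part of $P$ lying over none of these sets has $t'>1/8$, so its measure is at most $C$.

Fix $i$, write $s=s_i$, and let $u'\in E_i$. By Lemma 2.1, $b(u',z)\ge\kappa s$. The caps $C(u,s)$ and $C(u',s)$ share $z$, so (7) gives

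$$C(u,s)\subset C(u',3Qs),\qquad C(u',s)\subset C(u,3Qs). \tag{8}$$

We estimate the density, the length of the $t'$ interval, and $\sigma(E_i)$.

First, $\kappa s<t'\le3Qs$ on $P$. By (5) and (8), the density in (4) is at most $C|C(u,s)|s^{-n-1}$.

Second, by Lemma 4.4 and (8), the $t'$ interval has length at most

$$\max\{\langle u',z-x\rangle,0\}\le6Q\,\theta^{-i}s .$$

Third, (8) gives $\|\lambda u'-u\|_{u,s}\le5Qs$ for $1\le\lambda\le1+s$. These points $\lambda u'$ fill a set of volume at least $s\,\sigma(E_i)$. By Lemma 4.1,

$$\sigma(E_i)\le Cs^n/|C(u,s)| .$$

The product of the three bounds is $C\theta^{-i}$. Summing over $i$ gives $m(P)\le C$.

*Necessity.* Suppose (E) fails, and let $N$ be large. There are $u,u',x,x'$ and $\delta>0$ such that $b(u,x)=N\delta$, while the bracket in (6) is less than $\delta$. In particular $\delta\le C/N$.

On the segment from $(1-\delta)x'$ to $(1-\delta)x$,

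$$\delta\le1-\gamma_X\le b(u',\cdot)\le2\delta .$$

For $2\delta\le s\le N\delta/2$, let $y(s)$ be the point of this segment with $b(u,y(s))=s$. By (3), the convex function $\psi(s)=p(y(s))$ takes values in $[-2\kappa_1\delta,-\kappa_0\delta]$. Its total variation is less than $4\kappa_1\delta$. Hence it has a point of differentiability $s_0\in(2\delta,2\sqrt N\delta)$ with

$$s_0|\psi'(s_0)|\le8\kappa_1\delta/\log N .$$

Put $z=y(s_0)$ and take $\xi\in\partial p(z)$. Then $\langle\xi,z\rangle\ge p(z)-p(0)\ge\kappa_0/2$. Define

$$v=\lambda\xi,\qquad \lambda=\frac{1-p(z)}{\langle\xi,z\rangle}\in(0,4/\kappa_0].$$

The two terms of (2) agree at $z$, and $0\in\operatorname{co}\{\xi,-v\}$. So $z$ minimizes (2). The subgradient inequality gives $0<h_X(v)-1\le(1+\lambda)|p(z)|$, which tends to $0$ as $N\to\infty$.

Let $s_1=\kappa_0^2s_0\log N/(32\kappa_1)$. For large $N$, we have $s_0<s_1\le\min\{N\delta/2,1/2\}$, and

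$$\langle v,y(s_1)\rangle-1=-p(z)+\lambda\psi'(s_0)(s_1-s_0)\ge0 .$$

Thus $\bar y=y(s_1)/\langle v,y(s_1)\rangle$ lies in $\operatorname{int}X$ and satisfies $b(u,\bar y)\ge s_1$. Let $S$ be the convex hull of a small simplex around $0$ and a small $(n-1)$-simplex around $\bar y$ in $\{\langle v,\cdot\rangle=1\}$. Then $(S,v,z)$ is a step with $d_S(u)\ge s_1/2$ and $b(u,z)=s_0$.

By Lemma 4.2, $P$ contains $B_{1/4}(u,\tau)$ whenever $2s_0\le\tau\le s_1/4$. The boxes with $\tau=2s_0\,8^i$ are disjoint, and each has measure at least $c$. Since $s_1/s_0\to\infty$, the measure $m(P)$ is unbounded. □

## 5 Frequencies of Visits

For $E\subset\Sigma$, define

$$N_k(E)=\#\{j<k:u^j\in E\},\qquad \nu_k(E)=m\{v(u,t):u\in E,\ \varphi(v(u,t))\le\alpha_k\}.$$

The measure $\nu_k$ depends on the run only through $\alpha_k$. Since $\varphi(v(u,t))\le\alpha$ exactly when $t\ge d_{K(\alpha)}(u)$,

$$\nu_k(E)=\int_EM\big(u,d_{K(\alpha_k)}(u)\big)\,\sigma(du),\qquad M(u,d)=\int_d^1|C(u,t)|\,t^{-n-1}dt. \tag{9}$$

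A change of variable gives

$$M(u,d/L)\le L^n\big(M(u,d)+|X|\big)\qquad(L\ge1). \tag{10}$$

**Theorem 5.1**

(i) *For every $X$, we have $k\le C\nu_k(\Sigma)+O(1)$.*

(ii) *Assume (E), and let $F\subset U\subset\Sigma$ with $F$ closed and $U$ open. Then*

$$N_k(F)\le C\nu_k(U)+O(1),\qquad \nu_k(F)\le CN_k(U)+O(1).$$

*The constant $C$ does not depend on $f$, $Y$, $S_1$, $F$, $U$ or the resolution of ties.*

*Proof.* The pieces $P_j=S_j^\circ\setminus S_{j+1}^\circ$ are disjoint and have finite measure. For all but finitely many $j$, we have $t_j\le1/2$. For these $j$, let $B_j\subset P_j$ be the box of Theorem 4.1(i).

(i) Let $j<k$ and $v(u',t')\in B_j$. By Lemma 4.2, $C(u^j,t_j/2)\subset C(u',t')$. The smaller cap contains the midpoint of $x(j)$ and a point of $C(u^j,0)$. Hence

$$d_{K(\alpha_k)}(u')\le b(u',x(j))\le2t' .$$

So the disjoint boxes $B_j$, each of measure at least $c$, lie in $\{t'\ge d_{K(\alpha_k)}(u')/2\}$. Now use (9) and (10).

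(ii) By Lemma 4.4, $X$ is smooth. By compactness, there is $\tau\in(0,1/2)$ such that

$$u\in F,\quad C(u,\tau)\cap C(u',\tau)\ne\emptyset\quad\Longrightarrow\quad u'\in U. \tag{11}$$

We may also require $\tau<\min d_{S_1}$.

Suppose $u^j\in F$ and $3t_j\le\tau$. For $v(u',t')\in B_j$, both $C(u^j,\tau)$ and $C(u',\tau)$ contain $z^j$, so $u'\in U$. The argument for (i), applied to these boxes, gives the first inequality.

For large $k$, we have $K(\alpha_k)\subset S_k$. So each $v(u,t)$ with $u\in F$ and $d_{K(\alpha_k)}(u)<t\le\tau$ lies in $S_1^\circ\setminus S_k^\circ$, and hence in some $P_j$ with $j<k$. If $t_j\le\tau$, then (11), with common point $z^j$, gives $u^j\in U$. These pieces have total measure at most $CN_k(U)$ by Theorem 4.1(ii). The finitely many pieces with $t_j>\tau$, and the region $t>\tau$, contribute $O(1)$. □

Call an open set $U\subset\Sigma$ *isolating* if it meets $\Omega_D$ and its boundary in $\Sigma$ does not. The set $\Sigma$ itself is isolating.

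**Corollary 5.1** *Assume (E), and let $U$ be isolating. Then $c\,\nu_k(U)\le N_k(U)\le C\nu_k(U)$ for all large $k$.*

*Proof.* Choose a closed neighborhood $F\subset U$ of $U\cap\Omega_D$. By Lemma 2.2, $N_k(U\setminus F)=O(1)$. Also $\nu_k(U\setminus F)=O(1)$, because $d_{K(\alpha_k)}\ge d_K$ is bounded away from zero there. By Theorem 3.1, $N_k(U)\to\infty$, so the bounded terms in Theorem 5.1 can be absorbed. □

**Theorem 5.2** *Assume (E), and let $f$, $X$ and $Y$ be semialgebraic. There is a probability measure $\nu$ on $\Omega_D$, determined by $f$, $X$ and $Y$ alone, such that every weak limit point $\pi$ of $k^{-1}\sum_{j\le k}\delta_{v^j}$ satisfies*

$$c\,\nu\le\pi\le C\nu .$$

*Moreover, $k\asymp\varepsilon_k^{-a}|\log\varepsilon_k|^l$ for large $k$, with a rational $a\ge0$ and an integer $l\ge0$ determined by the same data.*

*Proof.* Let $\nu^\varepsilon$ be the measure (9) with $f^*-\varepsilon$ in place of $\alpha_k$. For semialgebraic $E$, formula (1) shows that $\nu^\varepsilon(E)$ is the volume of the set of $(v,x,y)\in R^{2n+1}$ with

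$$\varphi(v)\le f^*-\varepsilon,\quad v/h_X(v)\in E,\quad x\in X,\quad\langle v,x\rangle\ge1,\quad0\le y\le(h_X(v)-1)^{-n-1}.$$

These sets form a semialgebraic family. By Comte, Lion and Rolin [6], the finite volumes in such a family are given by a polynomial in globally subanalytic functions of $\varepsilon$ and their logarithms. By Puiseux expansion, $\nu^\varepsilon(E)$ is either zero for small $\varepsilon$, or asymptotic to a positive multiple of $\varepsilon^{-a}|\log\varepsilon|^l$ with $a$ rational and $l\ge0$ an integer. For $E=\Sigma$, Corollary 5.1 gives the last assertion.

It also follows that $\nu^\varepsilon(E)/\nu^\varepsilon(\Sigma)$ has a limit for each semialgebraic $E$. Since $\Sigma$ has arbitrarily fine finite semialgebraic partitions, the normalized measures converge weakly to some $\nu$. Their total masses before normalization diverge, while the mass outside any neighborhood of $\Omega_D$ stays bounded. So $\nu$ is carried by $\Omega_D$.

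Now divide the inequalities of Theorem 5.1(ii) by $k$, and use $ck\le\nu_k(\Sigma)\le Ck$ and $v^j-u^j\to0$. Applied to nested neighborhoods of a closed set $F$, they give $\pi(F)\le C\nu(F')$ and $\nu(F)\le C\pi(F')$ for every closed neighborhood $F'$ of $F$. Let $F'$ decrease to $F$. □

Under (E), the support point $y(u)\in C(u,0)$ defines a homeomorphism from $\Sigma$ onto $\operatorname{bd}X$, and $x(j)-y(u^j)\to0$. These results therefore describe the primal iterates as well.

## 6 Frequencies under the Exact Penalty Condition

The exact penalty parameter in [14] rests on the following consequence of assumption (A5) of that paper.

**(CQ)** $h_Y(u)>1$ for every $u\in\Omega_D$.

Write $d=d_K$. This function vanishes exactly on $\Omega_D$. The lower estimate in the next lemma is the multiplier bound of [14], expressed through support functions.

**Lemma 6.1** *Assume (CQ). There are $\Lambda\ge1$ and a neighborhood $W\subset\Sigma$ of $\Omega_D$ such that, for $0<\varepsilon<f^*-f(0)$,*

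$$d_{K(f^*-\varepsilon)}\le d+\Lambda\varepsilon\ \text{ on }\Sigma,\qquad d_{K(f^*-\varepsilon)}\ge d+\varepsilon/\Lambda\ \text{ on }W .$$

*Proof.* The first estimate follows from $\lambda K\subset K(f^*-\varepsilon)$ for $\lambda=1-\varepsilon/(f^*-f(0))$.

By compactness of $\Omega_D$, there are $W$, $\eta>0$ and $A>f^*$ such that each $u\in W$ has a point $x_u\in Y$ with $\langle u,x_u\rangle\ge1+\eta$ and $f(x_u)\le A$. Put $\tau=\varepsilon/(A-f(0))$. For $x\in K(f^*-\varepsilon)$, the point $x+\tau(x_u-x)$ lies in $K$, and its value of $\langle u,\cdot\rangle$ is larger by at least $\tau\eta$. □

**Theorem 6.1** *Assume (CQ), and let $X$ have $C^2$ boundary of positive Gauss curvature. Let $U$ be isolating and $Z=U\cap\Omega_D$. Then, for large $k$,*

$$N_k(U)\asymp\int_U(d+\varepsilon_k)^{-(n-1)/2}\,d\sigma .$$

*In particular, the following hold for large $k$.*

(i) *Suppose $Z=\{u^*\}$ and $d(u)=q(w)+o(\|w\|^2)$, where $w$ is the projection of $u-u^*$ on the tangent space and $q$ is a positive definite quadratic form. Then*

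$$c\,\frac{\log(1/\varepsilon_k)}{\sqrt{\det q}}\le N_k(U)\le C\,\frac{\log(1/\varepsilon_k)}{\sqrt{\det q}} .$$

(ii) *Suppose $Z$ is a compact $C^1$ manifold of dimension $l\le n-2$ and $d\asymp\operatorname{dist}(\cdot,Z)^r$ near $Z$, where $r\ge2$ and $(l,r)\ne(0,2)$. Then*

$$N_k(U)\asymp\varepsilon_k^{-(n-1)/2+(n-1-l)/r}.$$

*Proof.* Inner and outer tangent balls show that $|C(u,t)|$ lies between $ct^{(n+1)/2}$ and $Ct^{(n+1)/2}$ for $t\le1$. Put $I(\varepsilon)=\int_U(d+\varepsilon)^{-(n-1)/2}d\sigma$. By (9), Corollary 5.1 and Lemma 6.1,

$$c\,I(\Lambda\varepsilon_k)-O(1)\le N_k(U)\le C\,I(\varepsilon_k/\Lambda)+O(1).$$

Since $N_k(U)\to\infty$, the first assertion follows.

In case (i), a linear change of variable and polar coordinates give $I(\varepsilon)\sim c_*(\det q)^{-1/2}\log(1/\varepsilon)$ with $c\le c_*\le C$. The factor $\Lambda$ does not affect this leading term.

In case (ii), the $\rho$-neighborhood of $Z$ has measure $\asymp\rho^{n-1-l}$. In the dyadic decomposition of $I(\varepsilon)$ by distance from $Z$, the scale $\rho=\varepsilon^{1/r}$ dominates. □

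The same condition limits the time between visits.

**Theorem 6.2** *Assume (E) and (CQ). There is an integer $L$, depending on the problem, such that $\{v^j:k\le j\le Lk\}$ and $\{x(j):k\le j\le Lk\}$ converge to $\Omega_D$ and $\Omega_M$ in the Hausdorff distance.*

*Proof.* In this proof, constants may depend on all the data, and $k$ is large. By Lemma 6.1, $d_{K(\alpha_k)}\asymp d+\varepsilon_k$ on $\Sigma$. For $j<k$, we have $t_j\ge d_{K(\alpha_k)}(u^j)\ge c\varepsilon_k$. By Lemma 2.1, $d_{S_k}\ge c_1\varepsilon_k$ on $\Sigma$. Fix $0<\rho<c_1/\Lambda$.

If $l>k$ and $\varepsilon_l>\rho\varepsilon_k$, then $d_{K(\alpha_l)}\ge c\,d_{K(\alpha_k)}$. By (10) and Corollary 5.1, $l\le Ck$. Hence $\varepsilon_{Lk}\le\rho\varepsilon_k$ for a fixed large $L$.

For each $u\in\Omega_D$, we obtain $d_{S_{Lk}}(u)\le\Lambda\rho\varepsilon_k<d_{S_k}(u)$. So some $j\in[k,Lk)$ has $b(u,z^j)\le\Lambda\rho\varepsilon_k$. Also $z^j,x(j)\in C(u^j,t_j)$. Smoothness, strict convexity and compactness now give $v^j-u\to0$ and $x(j)-y(u)\to0$, uniformly in $u$. Lemma 2.2 gives the other half of the Hausdorff convergence. □

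**Example 6.1** Let $X$ be the unit disc, $Y=R^2$ and $f=\gamma_K^2$, where $K$ has support function $1-\eta\sin^2\vartheta\,(1-\cos\vartheta)$ with $\eta>0$ small. The solutions are $e_1$ and $-e_1$, where $d$ vanishes to orders four and two. By Theorem 6.1, $\varepsilon_k\asymp k^{-4}$, and the number of visits to $-e_1$ in the first $k$ iterations is $\asymp\log k$. The iterates diverge, but their empirical distribution converges to the point mass at the degenerate solution $e_1$.

**Example 6.2** The constants must depend on $p$. Let $X$ be the unit disc, $Y=R^2$ and $f(x)=x_1^2+2x_2^2$. By symmetry, $\nu$ gives mass $1/2$ to each of $\pm e_1$. For $0<\rho<1$, put

$$a=-(1-\rho)e_1,\qquad p(x)=\rho\,\big(\gamma_{X-a}(x-a)-1\big).$$

The slope $\lambda=\|\nabla p\|$ is $1$ at $-e_1$ and less than $\rho$ at $e_1$. Let $U_\pm=\{u\in\Sigma:\pm u_1>0\}$ and $\delta_j=1-\|z^j\|$.

For large $j$, the two terms of (2) agree at $z^j$, and $\nabla p(z^j)$ is a positive multiple of $u^j$. Hence $u^j=z^j/\|z^j\|+O(\delta_j)$, and

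$$b(u^j,z^j)\sim\delta_j\sim t_j/(1+\lambda).$$

The upper bound on $N_k$ in Theorem 5.1 uses $p$ only through $b(u^j,z^j)\le(1-\kappa)t_j$ for the counted iterations. On $U_-$ this eventually holds with $\kappa=1/4$. Thus $N_k(U_-)\le C_0\log(1/\varepsilon_k)+O(1)$, with $C_0$ independent of $\rho$.

For a late iteration with $u^j\in U_+$, the chosen facet has a vertex $z^i$ with $i<j$, $u^i\in U_+$ and $\delta_i\le t_j$. So each such visit reduces $\min\{\delta_i:u^i\in U_+\}$ by a factor of at most $1+2\rho$. At iteration $k$, this minimum is at most $d_{S_k}(e_1)\le\Lambda\varepsilon_k$. Therefore

$$N_k(U_+)\ge\frac{\log(1/\varepsilon_k)}{\log(1+2\rho)}-O(1).$$

As $\rho\to0$, the lower limiting frequency of $e_1$ tends to $1$, although the optimization problem is unchanged.

## 7 Conclusion

Under (A1)–(A3), the inner approximation method started inside a smooth and strictly convex body approaches every global solution. Under the engulfing condition, each late iteration removes a comparable amount of the measure (1), and this determines the visits to each isolated part of the solution set up to constant factors. The engulfing condition is necessary for the one-iteration estimate. We have not shown that it is necessary for the asymptotic frequency bounds. Whether the frequencies converge for a fixed defining function and nondegenerate solutions also remains open.

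## References

[1] Arya, R., S. Arya, G.D. da Fonseca and D.M. Mount, "Optimal Bound on the Combinatorial Complexity of Approximating Polytopes", arXiv:1910.14459 (2019).

[2] Arya, S. and D.M. Mount, "Optimal Volume-Sensitive Bounds for Polytope Approximation", arXiv:2303.09586 (2023).

[3] Bachoc, F., T. Cesari and S. Gerchinovitz, "Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates", *Advances in Neural Information Processing Systems*, Vol. 34 (2021).

[4] Benoist, Y., "Convexes hyperboliques et fonctions quasisymétriques", *Publications Mathématiques de l'IHÉS*, Vol. 97 (2003).

[5] Bruna, J., A. Nagel and S. Wainger, "Convex Hypersurfaces and Fourier Transforms", *Annals of Mathematics*, Vol. 127 (1988).

[6] Comte, G., J.-M. Lion and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques", *Illinois Journal of Mathematics*, Vol. 44 (2000).

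[7] Gutiérrez, C.E. and Q. Huang, "Geometric Properties of the Sections of Solutions to the Monge–Ampère Equation", *Transactions of the American Mathematical Society*, Vol. 352 (2000).

[8] Hansen, P., B. Jaumard and S.-H. Lu, "On the Number of Iterations of Piyavskii's Global Optimization Algorithm", *Mathematics of Operations Research*, Vol. 16 (1991).

[9] Kamenev, G.K., "A Class of Adaptive Algorithms for Approximating Convex Bodies by Polyhedra", *Computational Mathematics and Mathematical Physics*, Vol. 32 (1992).

[10] Konno, H., P.T. Thach and H. Tuy, *Optimization on Low Rank Nonconvex Structures*, Kluwer, Dordrecht (1997).

[11] Ruppert, J., "A Delaunay Refinement Algorithm for Quality 2-Dimensional Mesh Generation", *Journal of Algorithms*, Vol. 18 (1995).

[12] Strongin, R.G. and Ya.D. Sergeyev, *Global Optimization with Non-Convex Constraints*, Kluwer, Dordrecht (2000).

[13] Yamada, S., T. Tanino and M. Inuiguchi, "Inner Approximation Method for a Reverse Convex Programming Problem", *Journal of Optimization Theory and Applications*, Vol. 107 (2000).

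[14] Yamada, S., T. Tanino and M. Inuiguchi, "An Exact Penalty Parameter of an Inner Approximation Method for a Reverse Convex Programming Problem", *富山短期大学紀要 (Bulletin of Toyama College)*, Vol. 36.
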